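# SHARP IDENTIFIABILITY BOUNDS FOR COMPLETELY RANDOM FAILURE RATES IN RELIABILITY THEORY

Claude

*Autonomous unpublished manuscript*

A marginal likelihood can distinguish two priors only if they give different distributions for the data. This requirement is studied here for the priors of Ammann, under which the failure rate is the sum of independent increasing and decreasing pure jump processes. Within this class, the joint distribution of three lifetimes determines both Lévy measures. Two lifetimes of identical devices are not enough: a prior with a strictly increasing expected failure rate and a prior with a strictly decreasing one can give the same bivariate distribution. More generally, if the failure rate is a Poisson sum of step functions with at most $k$ jumps each, then $2k+1$ identical devices are necessary and sufficient. The same bounds hold for competing risks with independent priors. In the proportional hazards model with known relative risks, pairs identify Ammann's class if and only if the risks in the design are not all equal, and single lifetimes never identify it.

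completely random measure \* identifiability \* marginal likelihood \* competing risks \* proportional hazards

## 1. Introduction

Processes with independent increments provide a convenient way of placing a prior on a failure rate. Dykstra and Laud (1981) used an extended gamma process for this purpose, and so obtained a prior on IFR distributions. Ammann (1985) enlarged their model to

$$h(t)=Y_1[0,t]+Y_2(t,\infty),\tag{1.1}$$

where $Y_1$ and $Y_2$ are independent completely random measures without drift, with Lévy measures $Q_1$ and $Q_2$. He computed the marginal distribution of $n$ lifetimes that share one realization of $h$. He then proposed its density as a likelihood for regression coefficients and for unknown parameters of $Q_1$ and $Q_2$. This leaves open how much of $Q_1$ and $Q_2$ can be left unknown, and how large $n$ must be.

Questions of this kind are well understood when the failure rate is a fixed function multiplied by one random variable. Elbers and Ridder (1982) showed that one lifetime then suffices, given covariates and a finite mean. Honoré (1993) showed that two lifetimes suffice without either condition, and Evdokimov (2011) treated multiple spells with nonseparable heterogeneity. Frailties driven by Lévy processes were studied by Gjessing, Aalen and Hjort (2003). The closest identification result is that of Botosaru (2020): under regularity conditions, one lifetime with covariates identifies a failure rate driven by a single subordinator. In (1.1) there are two processes, and the distribution of their jumps may change arbitrarily with time. For infinitely divisible priors of this generality, Brück (2025) obtains uniqueness from the law of the whole infinite sequence of lifetimes.

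Finite bounds are known for finite mixtures observed in groups. Three observations per group suffice for linearly independent components (Allman, Matias and Rhodes (2009)), and the sharp bound for $m$ arbitrary components is $2m-1$ (Vandermeulen and Scott (2019)). See also Wei and Nguyen (2022). The purpose of this paper is to find the sharp bound for (1.1), where the mixture is infinite dimensional, without smoothness or moment conditions on the Lévy measures.

In Section 2, the model (1.1) is embedded in the class of Poisson sums of step functions with at most $k$ jumps. An inversion formula recovers the Lévy measure from $2k+1$ lifetimes, and a construction shows that $2k$ are not enough. The bound of three is sharp already for (1.1). Pairs of identical devices do determine a prior whose paths are monotone, or whose decreasing component dies out faster than exponentially. They do not determine it if both Lévy measures dominate positive densities that decay exponentially in time.

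Section 3 carries these bounds over to competing risks with independent priors. It also shows that no finite number of systems suffices if the priors of the causes may be dependent.

Section 4 treats the model of Cox (1972). For known relative risks and a common batch size, all designs that identify (1.1) are found. The regression coefficients are then identified along with the prior, with a finite mean assumed in one case.

## 2. Marginal distributions with completely random failure rates

Put $T=[0,\infty)$ and $\mathbb R_+=(0,\infty)$. Let $\mathcal A$ be the class of pairs $Q=(Q_1,Q_2)$ of measures, on $\mathbb R_+\times T$ and $\mathbb R_+\times\mathbb R_+$ respectively, such that

$$\int_{u\le t}(v\wedge1)\,Q_1(dv,du)<\infty\quad(t\in T),\qquad \int(v\wedge1)\,Q_2(dv,du)<\infty .\tag{2.1}$$

Here $v$ is the size of an atom and $u$ is its location. These are Ammann's conditions, except that mass of $Q_2$ at $u=0$, which has no effect on $h$, is excluded.

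Let $S_k$ be the set of right-continuous step functions $g:T\to[0,\infty)$, $g\not\equiv0$, with at most $k$ jumps. Such a function is described by its jump times $0<u_1<u_2<\cdots$ and its successive levels $v_0,v_1,\dots$. Write $G(t)=\int_0^tg(s)\,ds$. Let $\mathcal B_k$ be the class of measures $Q$ on $S_k$ with $\int(G(t)\wedge1)\,Q(dg)<\infty$ for every $t$. Each $Q\in\mathcal B_k$ defines a prior, under which $h$ is the sum of the points of a Poisson process with intensity $Q$.

An atom of $Y_1$ contributes $vI_{[u,\infty)}$ to (1.1), and an atom of $Y_2$ contributes $vI_{[0,u)}$. In this way $\mathcal A\subset\mathcal B_1$. The class $\mathcal B_1$ also allows $Y_1$ and $Y_2$ to be dependent through common atoms.

A batch consists of $n$ devices whose lifetimes $X_1,\dots,X_n$ are independent given $h$, with failure rates $r_1h,\dots,r_nh$. Infinite lifetimes are allowed. The risk vector $r\in\mathbb R_+^n$ is known in this section, and the devices are called identical if $r=(1,\dots,1)$. By the Laplace functional of a Poisson process,

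$$P(X_1>t_1,\dots,X_n>t_n)=e^{-\Psi_Q(t;r)},\qquad \Psi_Q(t;r)=\int[1-e_g(t)]\,Q(dg),\tag{2.2}$$

where $e_g(t)=\exp\{-\sum_jr_jG(t_j)\}$. Thus the distribution of the batch is equivalent to $\Psi_Q$, which is linear in $Q$.

When two priors are compared, $\mu=Q'-Q$ is understood as a bounded density with respect to $Q+Q'$. The uniqueness theorem for Laplace transforms will be used in the following form: a signed measure on $\mathbb R^d$ is zero if its transform converges absolutely and vanishes on a nonempty open set.

It is shown first that $2k+1$ lifetimes suffice. Let $k\ge1$, $n=2k+1$ and $W=\{0<t_1<\dots<t_n\}$, and define

$$D_j=r_j^{-1}\frac{\partial}{\partial t_j},\qquad L=\prod_{j=1}^{2k}(D_j-D_{j+1}).$$

In the sense of distributions on $W$, $Le_g=0$ for $g\in S_{k-1}$. If $g$ has exactly $k$ jumps, then

$$Le_g=c(g)\,e_g\prod_{i=1}^k\delta(t_{2i}-u_i),\qquad c(g)=\prod_{i=1}^k\frac{v_i-v_{i-1}}{r_{2i}}\ne0 .\tag{2.3}$$

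To verify this, fix $t\in W$. If some interval $[t_j,t_{j+1}]$ contains no jump of $g$, then $(D_j-D_{j+1})e_g=0$ near $t$, and both sides vanish there. Otherwise each of the $2k$ intervals contains a jump. A jump belongs to at most two of them, and to two only if it is their common endpoint. Hence there are exactly $k$ jumps, and $u_i=t_{2i}$ for every $i$.

Near such a point, $D_{2i+1}$ acts as multiplication by $-v_i$. Therefore $L$ acts as $\prod_i[-(D_{2i}+v_{i-1})(D_{2i}+v_i)]$. Near $u_i$,

$$(D_{2i}+v_i)e^{-r_{2i}G(t_{2i})}=(v_i-v_{i-1})I\{t_{2i}<u_i\}\,e^{-r_{2i}G(t_{2i})} .$$

Applying $-(D_{2i}+v_{i-1})$ leaves only the derivative of the indicator, and this gives (2.3).

For a function $\varphi$ of $t$, let $\varphi(x,u)$ denote its value when the odd coordinates are $x=(x_0,\dots,x_k)$ and the even coordinates are $u=(u_1,\dots,u_k)$. For $\varphi\in C_c^\infty(W)$, Fubini's theorem and (2.3) give the inversion formula

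$$-\int\Psi_Q\,L\varphi\,dt=\int_{S_k\setminus S_{k-1}}c(g)\int e_g(x,u)\,\varphi(x,u)\,dx\;Q(dg).\tag{2.4}$$

If $\varphi\ge0$, then

$$|c(g)|\int e_g(x,u)\varphi(x,u)\,dx\le\int(1-e_g)\,|L\varphi|\,dt,$$

and the last expression is $Q$-integrable. The right side of (2.4) therefore converges absolutely and defines a locally finite signed measure on $W$.

Suppose that $\Psi_Q=\Psi_{Q'}$. Take an open box $\{x\in I,\ u\in J\}$ with compact closure in $W$. The integral $\int_{u\in J}|c(g)|e_g(x,u)\,(Q+Q')(dg)$ is integrable over $x\in I$ and nonincreasing in each $x_i$, so it is finite throughout $I$. By (2.4), for each Borel set $J'\subset J$,

$$\int_{u\in J'}c(g)\,e_g(x,u)\,\mu(dg)=0\quad\text{for almost all }x\in I .$$

For a fixed $x^0\in I$,

$$e_g(x,u)=e_g(x^0,u)\exp\Big\{-\sum_{i=0}^kr_{2i+1}v_i(x_i-x_i^0)\Big\}.$$

The preceding integral is thus a Laplace transform in $(v_0,\dots,v_k)$. It is continuous on $I$, and so vanishes there. It follows that $c(g)e_g(x^0,u)\mu(dg)$, and hence $\mu$, is zero on $\{u\in J\}$.

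Countably many boxes $J$ cover all possible jump times, so $Q=Q'$ on $S_k\setminus S_{k-1}$. Subtract this common part, set two of the $t_j$ equal to zero, and repeat the argument with $k-1$. When $k=0$, the derivative $r\int ve^{-rvt}Q(dv)$ of $\Psi_Q(t;r)$ determines $Q$. This proves the following result.

**Theorem 2.1.** *Let $n\ge2k+1$ and $Q,Q'\in\mathcal B_k$. If $\Psi_Q(\cdot\,;r)=\Psi_{Q'}(\cdot\,;r)$ for one risk vector $r\in\mathbb R_+^n$, then $Q=Q'$. In particular, three lifetimes determine $(Q_1,Q_2)$ within $\mathcal A$.*

Note that different members of $\mathcal B_k$ consequently define different priors for $h$.

For the lower bound, let $1\le n\le2k$, and let $\mathcal R$ be a finite set of risk vectors. After closing $\mathcal R$ under permutation of coordinates, it is enough to consider $0=t_0\le t_1\le\dots\le t_n$. For

$$\theta=(v_0,\dots,v_k,c_0,\dots,c_{k-1})\in\mathbb R_+^{2k+1},\qquad v_0<\dots<v_k,$$

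let $P_\theta$ be the law of the step function that stays at $v_i$ for an exponential time with rate $c_i$ and then moves to $v_{i+1}$. The holding times are independent, and $c_k=0$. Let $\Gamma$ be the generator of this chain, $V=\operatorname{diag}(v_i)$, and $R_j=r_j+\dots+r_n$. The Feynman–Kac formula gives

$$\int e_g(t)\,P_\theta(dg)=(1,0,\dots,0)\prod_{j=1}^n\exp\{(t_j-t_{j-1})(\Gamma-R_jV)\}\,(1,\dots,1)^{\mathsf T}.$$

The matrix $\Gamma-R_jV$ is triangular, with diagonal entries $-(c_i+R_jv_i)$. Let $\Omega$ be the nonempty open set of $\theta$ on which these entries are distinct for each $j$ and each $r\in\mathcal R$. Diagonalization yields polynomials $\pi$ and $\pi_{r,\iota}$ in $\theta$, free of $t$, such that $\pi$ has no zero in $\Omega$ and

$$\pi(\theta)\int e_g(t)\,P_\theta(dg)=\sum_{\iota\in\{0,\dots,k\}^n}\pi_{r,\iota}(\theta)\exp\Big\{-\sum_{j=1}^n(t_j-t_{j-1})(c_{\iota_j}+R_jv_{\iota_j})\Big\}.\tag{2.5}$$

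Each exponential involves only $n<2k+1$ linear forms in $\theta$. It is therefore constant along some direction $\xi_{r,\iota}\ne0$ that does not depend on $t$.

The next step is the device used in tomography to produce a function whose projections vanish in finitely many directions (see Smith, Solmon and Wagner (1977)). Choose $0\not\equiv\varphi\in C_c^\infty(\Omega)$ and an integer $d$ exceeding the degrees of all the $\pi_{r,\iota}$. Set

$$\omega=\pi\cdot\prod_{r,\iota}(\xi_{r,\iota}\cdot\nabla)^d\varphi,\qquad \mu=\int\omega(\theta)P_\theta\,d\theta .$$

Integration by parts in (2.5) shows that $\int e_g(t)\,\mu(dg)=0$ for all $t$ and all $r\in\mathcal R$. The case $t=0$ shows that $\mu$ has total mass zero.

A nonzero differential operator with constant coefficients cannot annihilate $\varphi$, as the Fourier transform shows. Hence $\omega\not\equiv0$. Under $\mu$, the levels and the holding times $\ell_i$ have density $\int\omega(v,c)\prod_{i<k}c_ie^{-c_i\ell_i}\,dc$, so $\mu\ne0$ by the uniqueness theorem. The normalized positive and negative parts of $\mu$ give the next result.

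**Theorem 2.2.** *Let $1\le n\le2k$, and let $\mathcal R\subset\mathbb R_+^n$ be finite. There are two different probability measures $Q,Q'$ on the nondecreasing members of $S_k$ such that $\Psi_Q(\cdot\,;r)=\Psi_{Q'}(\cdot\,;r)$ for every $r\in\mathcal R$.*

If $Q$ is a probability measure, then $1-\Psi_Q$ is the joint survival function that results when $h$ is a single draw from $Q$. Thus $2k+1$ is also the exact group size that identifies arbitrary mixtures of piecewise exponential distributions with at most $k$ change points.

The measures just constructed are not in $\mathcal A$, so that class needs a separate construction. For $0<a<b$, define a signed pair $\nu_{a,b}=(\nu_1,\nu_2)$ by

$$\nu_1=\frac ab\,\delta_b(dv)\Big[e^{-(a+b)u}du+\frac{\delta_0(du)}{b-a}\Big],\qquad \nu_2=-\frac ba\,\delta_a(dv)\,e^{-(b-a)u}du .$$

Take two identical devices and $s<t$. Direct integration gives

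$$\int_{u\le s}ve_g\,d\nu_1=\frac a{b-a}e^{-as-bt},\qquad \int_{u>t}ve_g\,d\nu_2=-\frac b{b-a}e^{-as-bt},$$

$$\int_{s<u\le t}ve_g\,d\nu_1=e^{-as-bt}-e^{-(a+b)t},\qquad \int_{s<u\le t}ve_g\,d\nu_2=e^{-as-bt}-e^{-(a+b)s}.$$

The derivative of $\Psi$ in $t$ is the sum of the first, second and third integrals. The derivative in $s$ is the sum of the first, second and fourth. Hence

$$\Psi_{\nu_{a,b}}(s,t)=\frac{e^{-(a+b)s}+e^{-(a+b)t}-2}{a+b},\tag{2.6}$$

which depends on $(a,b)$ only through $a+b$.

**Example.** Let $Q_0=v^{-1}e^{-v}dv\,\alpha(u)\,du$ be the gamma Lévy measure with $\alpha(u)=\frac12(3e^{-u}+4e^{-3u}-3e^{-5u})>0$. Put

$$Q_1=Q_0+\tfrac14\delta_4(dv)\big[e^{-5u}du+\tfrac13\delta_0(du)\big],\qquad Q_2=\tfrac32\delta_2(dv)\,e^{-u}du,$$

$$Q_1'=Q_0+\tfrac23\delta_3(dv)\big[e^{-5u}du+\delta_0(du)\big],\qquad Q_2'=4\delta_1(dv)\,e^{-3u}du .$$

Both priors belong to $\mathcal A$, give finite lifetimes, and give $h(t)$ moments of all orders. Since $Q-Q'=\nu_{1,4}-\nu_{2,3}$, they give the same distribution for two identical devices. Both have $Eh(0)=10/3$, but

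$$\frac d{dt}E_{Q'}h(t)=-\frac d{dt}E_Qh(t)=\tfrac12e^{-t}(1-e^{-2t})(3-e^{-2t})>0,\qquad t>0 .$$

The expected failure rate falls to $12/5$ under $Q$ and rises to $64/15$ under $Q'$. No number of independent pairs can tell these two cases apart.

It is natural to ask which priors are affected by this ambiguity. The identities needed for this question are derived for a general risk vector $(p,q)$, since they will be used again in Section 4.

Suppose that $Q,Q'\in\mathcal A$ give the same distribution at $(p,q)$, and write $\mu=(\mu_1,\mu_2)$. By Tonelli's theorem, (2.2) may be differentiated almost everywhere in either variable. Hence $\int[g(t)-g(s)]e_g(s,t)\,\mu(dg)=0$ for almost all $s<t$. That is,

$$\int_{s<u\le t}ve^{-qv(t-u)}\,d\mu_1=\int_{s<u\le t}ve^{-v(ps+qu)}\,d\mu_2 .\tag{2.7}$$

Define, for $0<s<s'<t$ and for $s,t>0$ respectively,

$$A(s,s',t)=\int_{s<u\le s'}ve^{-qv(t-u)}\,d\mu_1,\qquad B(s,t)=\int_{u>t}ve^{-v(ps+qu)}\,d\mu_2 .$$

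Both integrals converge absolutely by (2.1). Subtracting (2.7) at $(s',t)$ from (2.7) at $(s,t)$ gives

$$A(s,s',t)=B(s,s)-B(s,t)-B(s',s')+B(s',t).$$

This holds almost everywhere, and then everywhere by right continuity. Let $t\to\infty$ and then $s'\to\infty$. Dominated convergence gives

$$B(s,s)=0,\qquad A(s,s',t)=B(s',t)-B(s,t).\tag{2.8}$$

A first consequence is that

$$\text{if }\mu_2=0,\text{ or if }\mu_1=0\text{ on }\{u>0\},\text{ then }Q=Q'.\tag{2.9}$$

Indeed, in the second case $B(\cdot,t)$ is constant on $(0,t)$. It is analytic on $\mathbb R_+$ and tends to zero at infinity, so it vanishes for every $t$. This gives $\mu_2=0$. If $\mu_2=0$, then $A\equiv0$, so $\mu_1=0$ on $\{u>0\}$. The remaining mass at $u=0$ is covered by Theorem 2.1 with $k=0$.

Next define locally finite signed measures on $U=\mathbb R_+^2$ by

$$\rho_i(\Delta)=\int\!\!\int_0^\infty I\{(u,x)\in\Delta\}\,v^2e^{-vx}\,dx\,\mu_i(dv,du),\qquad i=1,2 .$$

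By (2.1), $|\rho_2|\{x>\varepsilon\}\le C(1+\varepsilon^{-1})$. Let $M_{p,q}(u,x)=(u+x/q,\ x+(p+q)u)$. Then, for every Borel set $\Delta$ with compact closure in $U$,

$$\rho_1(\Delta)=-\rho_2(M_{p,q}\Delta).\tag{2.10}$$

It is enough to check this on the parallelograms $\Delta=\{s<u\le s',\ t<u+x/q\le t'\}$ with $0<s<s'<t<t'$. For these, $\rho_1(\Delta)=A(s,s',t)-A(s,s',t')$. The image is $\{(w,y):t<w\le t',\ ps<y-qw\le ps'\}$, whose $\rho_2$-measure is

$$B(s,t)-B(s,t')-B(s',t)+B(s',t').$$

Thus (2.10) follows from (2.8).

Averaging $\rho_2$ over dilations makes it smooth and preserves linear relations such as (2.10). For $(w,y)\in U$, put

$$f(w,y)=\int\exp\{-\log^2(u/w)-uvy/w\}\,u^{-1}v^2\,\mu_2(dv,du).\tag{2.11}$$

Since $v^2e^{-\kappa uv}\le(v\wedge1)(1+(\kappa u)^{-2})$, this integral converges absolutely, and

$$|f(w,y)|\le C_\kappa(w^{-1}+w^{-3})\qquad\text{if }y/w\ge\kappa>0 .\tag{2.12}$$

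The substitution $\theta=u/w$, $x=\theta y$ shows that, for Borel sets $\Delta\subset U$ on which $y$ is bounded away from zero,

$$\int_\Delta f(w,y)\,dw\,dy=\int_0^\infty e^{-\log^2\theta}\,\theta^{-3}\rho_2(\theta\Delta)\,d\theta .\tag{2.13}$$

Moreover, $e^{\log^2w}f(w,y)$ is the Laplace transform of $e^{-\log^2u}u^{-1}v^2\mu_2$ in the coordinates $(\log u,uv)$, evaluated at $(-2\log w,y/w)$. Together with (2.9), this shows that

$$f\text{ is real analytic on }U,\text{ and }Q=Q'\text{ if }f\text{ vanishes on a nonempty open set.}\tag{2.14}$$

Now take $p=q=1$. Three kinds of prior $Q$ will be considered.

Suppose first that $Q_1$ has no mass on $\{u>0\}$, so that $\mu_1\ge0$ there. Define $f_1\ge0$ by (2.11), with the restriction of $\mu_1$ to $\{u>0\}$ in place of $\mu_2$. By Tonelli's theorem, (2.13) also holds for $f_1$ and $\rho_1$. Since $|\det M_{1,1}|=1$, (2.10) gives

$$f_1(w,x)=-f(w+x,\,2w+x)\quad\text{for almost all }(w,x)\in U.$$

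For almost every $w$, the left side is thus the Laplace transform in $x$ of a nonnegative measure, finite for $x>0$. The right side is analytic for $x>-w$.

Landau's theorem states that a finite abscissa of convergence of such a transform is a singular point (Widder (1941, Ch. II, Theorem 5b)). The equality therefore extends to $x>-w$, and by continuity $f(w,y)\le0$ whenever $y>w$. For $\Delta=\{w>1,\ y>w+1\}$ one has $\rho_2(\theta\Delta)=B(\theta,\theta)=0$. Hence $\int_\Delta f=0$ by (2.13), so $f=0$ on $\Delta$. By (2.14), $Q=Q'$.

Suppose next that $\eta(t)=\int_{u>t}(v\wedge1)\,dQ_2$ satisfies

$$\liminf_{t\to\infty}t^{-1}\log\eta(t)=-\infty .\tag{2.15}$$

Since $B(t,t)=0$,

$$\int_{u>t}ve^{-v(t+u)}\,dQ_2'=\int_{u>t}ve^{-v(t+u)}\,dQ_2\le\eta(t),\qquad t\ge1 .$$

For $u>t$ one has $e^{-v(s+u)}\le e^{-vs}e^{-v(t+u)/2}$. The Cauchy–Schwarz inequality then gives $|B(s,t)|\le C_s\eta(t)^{1/2}$.

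Fix $0<s<s'$ and put $\phi(z)=A(s,s',s'+1+z)$. This function is bounded and holomorphic on $\operatorname{Re}z>-\frac12$. By (2.8), $|\phi(x)|\le C\eta(t)^{1/2}$ for real $x\ge t$. The map $\zeta\mapsto t\sin\zeta$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into $\operatorname{Re}z\ge0$, and sends its right edge onto $[t,\infty)$. Hadamard's three lines theorem gives

$$|\phi(x)|\le C\,\eta(t)^{\arcsin(x/t)/\pi},\qquad 0<x<t .$$

For fixed $x$, (2.15) makes the right side tend to zero along a sequence $t\to\infty$. Thus $A\equiv0$, so $\mu_1=0$ on $\{u>0\}$. By (2.9), $Q=Q'$.

Suppose finally that, for some $K>0$ and some positive continuous function $\ell$ on $\mathbb R_+$,

$$Q_i(dv,du)\ge\ell(v)e^{-Ku}\,dv\,du,\qquad i=1,2 .\tag{2.16}$$

Choose a smooth $\varphi\not\equiv0$ with compact support in $\{a>0,\ b>a+K\}$, and define

$$\omega=(b-a)\,\partial_a^2(\partial_a-\partial_b)^2\varphi,\qquad \nu=\iint\omega(a,b)\,\nu_{a,b}\,da\,db .$$

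The operator $(\partial_a-\partial_b)^2$ annihilates $b-a$ times any smooth function of $a+b$. Hence $\Psi_\nu=0$ by (2.6). The mass at $u=0$ cancels, because $\int a(b-a)^{-1}\omega(a,b)\,da=0$ for every $b$.

Both components of $\nu$ therefore have densities. These are bounded by $Ce^{-Ku}$ and vanish for $v$ outside a compact subset of $\mathbb R_+$. The first density is $v^{-1}\int ae^{-(a+v)u}\omega(a,v)\,da$, which is not identically zero. By (2.16), $Q+\varepsilon\nu\in\mathcal A$ for all small $|\varepsilon|$. The three cases are summarized as follows.

**Theorem 2.3.** *Let $Q\in\mathcal A$, and consider the distribution of two identical devices.*

*(a) If $Q_1$ has no mass on $\{u>0\}$, or if (2.15) holds, then no other member of $\mathcal A$ gives this distribution.*

*(b) If (2.16) holds, then infinitely many members of $\mathcal A$ give this distribution.*

Part (a) covers the IFR, DFR and U-shaped priors singled out by Ammann, as well as his worked example. The exponential scale in the two conditions is the correct one. For instance, let $Y_1$ be a homogeneous gamma process, and let $Y_2$ be a gamma process with constant scale and shape density $\exp(-u^\gamma)$, $\gamma>0$. Then two identical devices determine the prior if and only if $\gamma>1$.

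## 3. Competing risks

Consider $n$ series systems, each with $m$ components. Component $i$ has the same failure rate $h_i$ in every system, and all component lifetimes $Z_{ij}$ are independent given these rates. The data for system $j$ are $X_j=\min_iZ_{ij}$ and, when $X_j<\infty$, the cause of failure $\delta_j$.

As in Ammann's model, suppose first that $h_1,\dots,h_m$ are independent, with Lévy measures $Q^{(1)},\dots,Q^{(m)}\in\mathcal B_k$. The vectors $(Z_{i1},\dots,Z_{in})$ are then independent, with survival functions $e^{-\Psi_i}$ given by (2.2). Hence $\Psi_1,\dots,\Psi_m$ determine the distribution of the data.

Conversely, each $\Psi_i$ is locally absolutely continuous in each coordinate, and ties at finite times have probability zero. For fixed $t_l$, $l\ne j$,

$$P(X_j\in dt_j,\ \delta_j=i,\ X_l>t_l\text{ for }l\ne j)=\frac{\partial\Psi_i}{\partial t_j}(t)\,P(X_1>t_1,\dots,X_n>t_n)\,dt_j .\tag{3.1}$$

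The last probability is positive, and $\Psi_i(0)=0$. Integration of (3.1), one coordinate at a time, recovers each $\Psi_i$ from the distribution of the data. Theorems 2.1 and 2.2 and the Example now give the following.

**Theorem 3.1.** *Suppose that the causes have independent priors. The distribution of $n$ systems identifies $(Q^{(1)},\dots,Q^{(m)})$ throughout $\mathcal B_k^m$ if and only if $n\ge2k+1$. It does so throughout $\mathcal A^m$ if and only if $n\ge3$.*

The conclusion persists under i.i.d. censoring that is independent of the lifetimes and has an absolutely continuous distribution with unbounded support. The censoring times simply enter (3.1) as one more cause.

Theorem 2.1 shows that dependence between $Y_1$ and $Y_2$ through common atoms does not raise the bound. The same kind of dependence between causes has a very different effect. Let $g_1,g_2,\dots$ be the Poisson points of some nonzero $Q\in\mathcal A$. Independently of these, let $w_1,w_2,\dots$ be i.i.d. with distribution $\Pi$ on $[0,1]$. As in the compound random measures of Griffin and Leisen (2017), put

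$$h_1=\sum_lw_lg_l,\qquad h_2=\sum_l(1-w_l)g_l .\tag{3.2}$$

Each $h_i$ separately has a prior in $\mathcal A$.

The total rate $h_1+h_2$ does not involve the $w_l$. Given the $g_l$ and $w_l$, the probability of any event concerning $(X_j,\delta_j)$ is therefore an affine function of the $w_l$, with absolutely summable coefficients. It follows that the distribution of $n$ systems depends on $\Pi$ only through its first $n$ moments.

Let $N$ be binomial with parameters $n+1$ and $\frac12$. Let $\Pi$ and $\Pi'$ be the distributions of $N/(n+1)$ given that $N$ is even and odd, respectively. Then

$$\int e^{-wx}\,(\Pi-\Pi')(dw)=2^{-n}\big(1-e^{-x/(n+1)}\big)^{n+1}.\tag{3.3}$$

This vanishes to order $n+1$ at zero, so the first $n$ moments agree. On the other hand, the survival probability of component 1 alone is

$$P(Z_{11}>t)=\exp\Big\{-\iint(1-e^{-wG(t)})\,\Pi(dw)\,Q(dg)\Big\},$$

and (3.3) is positive for $x>0$. This gives a counterpart, for any number of systems, of the nonidentifiability found by Tsiatis (1975).

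**Theorem 3.2.** *For every $n$ and every nonzero $Q\in\mathcal A$, there are two priors of the form (3.2) that give the same distribution for $n$ systems, but different values of $P(Z_{11}>t)$ at every $t$ with $P(X_1\le t)>0$.*

## 4. Proportional hazards

In Ammann's form of the Cox model, a device with covariate vector $z$ has failure rate $e^{-z\beta}h$. Suppose first that $\beta$ is known. A design is then a nonempty set $\mathcal R\subset\mathbb R_+^n$ of risk vectors, finite or infinite. It is said to identify $\mathcal A$ if any two members of $\mathcal A$ that give the same distribution (2.2) at every $r\in\mathcal R$ are equal. By Theorem 2.1, only $n=1$ and $n=2$ remain to be examined.

For $n=1$, take

$$Q_1=e^{-v(1+u)}\,dv\,du,\qquad Q_2=v^{-1}e^{-v}(1+u)^{-2}\,dv\,du .$$

Then, for every $r>0$,

$$\frac1r\frac{\partial\Psi_Q}{\partial t}=\int_0^t\frac{du}{[1+u+r(t-u)]^2}+\frac1{(1+t)(1+rt)}=\frac1{1+rt}.\tag{4.1}$$

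Thus $P(X>t)=(1+rt)^{-1}$. The same distributions arise from $Q_1'=v^{-1}e^{-v}dv\,\delta_0(du)$ and $Q_2'=0$, under which $h$ is a standard exponential variable that is constant in time. Single lifetimes cannot distinguish these priors, even if every relative risk is available.

For $n=2$ and $\mathcal R=\{(p,p)\}$, identification fails by the Example of Section 2, with all jump sizes divided by $p$. Every other design of pairs contains either a vector with unequal coordinates or two different vectors on the diagonal. In each of these cases, let $Q,Q'\in\mathcal A$ give the same distributions.

Suppose that $(p,q)\in\mathcal R$, with $p<q$ after relabelling. Interchanging the devices shows that (2.10) holds with $M_{q,p}$ as well as with $M_{p,q}$. Hence, for all Borel sets $\Delta\subset U$,

$$|\rho_1|(\Delta)=|\rho_2|(M_{p,q}\Delta)=|\rho_2|(M_{q,p}\Delta).$$

For $0<\varepsilon\le y_0$, let $\Delta_\varepsilon=\{(u,x):0<x<\varepsilon,\ x+(p+q)u>y_0\}$. Then

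$$M_{p,q}\Delta_\varepsilon=\{(w,y):y>y_0,\ 0<(p+q)w-y<p\varepsilon/q\}=M_{q,p}\Delta_{\varepsilon p^2/q^2},$$

and this set has finite $|\rho_2|$-measure. Therefore

$$|\rho_1|(\Delta_\varepsilon)=|\rho_1|(\Delta_{\varepsilon p^2/q^2})<\infty .$$

Under iteration the sets decrease to the empty set, so $|\rho_1|(\Delta_\varepsilon)=0$. The sets with $\varepsilon=y_0$ rational cover $U$, and hence $\rho_1=0$. By the uniqueness theorem, $\mu_1=0$ on $\{u>0\}$. Then $Q=Q'$ by (2.9).

Suppose instead that $(p,p),(q,q)\in\mathcal R$ with $p<q$. Put

$$M=M_{q,q}M_{p,p}^{-1}=\begin{pmatrix}2p/q-1&1/p-1/q\\2p-2q&2q/p-1\end{pmatrix}.$$

By (2.10), $\rho_2(M\Delta)=\rho_2(\Delta)$ whenever $\Delta$ has compact closure in the open cone $M_{p,p}U$. Since $\det M=1$, (2.13) gives $f\circ M=f$ on this cone. By analyticity, the identity extends to the convex cone $U\cap M^{-1}U$.

The trace of $M$ is $2(p/q+q/p)-2>2$, so its eigenvalues are $\lambda>1$ and $\lambda^{-1}$. An eigenvector for $\lambda$ is $\xi=(1,\kappa)$, where

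$$\kappa=\frac{\lambda+1-2p/q}{1/p-1/q}>0 .$$

Let $\xi'$ be an eigenvector for $\lambda^{-1}$. For small $\varepsilon>0$, the open cone $\{a\xi+b\xi':|b|<\varepsilon a\}$ lies in $U$ and is mapped into itself by $M$. For any point $x$ of this cone, $M^jx$ tends to infinity in the direction of $\xi$. By (2.12), $f(x)=f(M^jx)\to0$. Hence $f$ vanishes on the cone, and $Q=Q'$ by (2.14). This completes the classification.

**Theorem 4.1.** *A nonempty design $\mathcal R\subset\mathbb R_+^n$ of known risk vectors identifies $\mathcal A$ if and only if either $n\ge3$, or $n=2$ and at least two different relative risks occur in $\mathcal R$.*

The result for pairs depends on the independence of $Y_1$ and $Y_2$. By Theorem 2.2, no finite design of pairs identifies the larger class $\mathcal B_1$.

Now let $\beta\in\mathbb R^d$ be unknown. The design is a set of $n$-tuples of covariate vectors, with $n\ge2$. Assume that the differences between the covariate vectors occurring anywhere in it span $\mathbb R^d$. Suppose that $(\beta,Q)$ and $(\beta',Q')$ give the same distribution for every tuple, where $Q,Q'\in\mathcal A$ are nonzero.

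As in the analysis of twins by Holt and Prentice (1974), conditioning on $h$ gives

$$P(X_i<X_j)/P(X_j<X_i)=r_i/r_j .$$

For any chosen tuple, the two risk vectors therefore satisfy $r'=cr$ for some $c>0$. Let $Q'_c$ be $Q'$ with its jump sizes multiplied by $c$. Then $Q$ and $Q'_c$ give the same distribution at $r$. If $n\ge3$, or if $n=2$ and $r_1\ne r_2$, Theorem 4.1 gives

$$Q=Q'_c .\tag{4.2}$$

Whenever (4.2) holds, the one-dimensional distributions give $\Psi_{Q'}(t;ce^{-z\beta})=\Psi_{Q'}(t;e^{-z\beta'})$ for every $z$ in the design. For large $t$, $\Psi_{Q'}(t;r)$ is strictly increasing in $r$. Hence $z(\beta-\beta')=\log c$ for all these $z$. The spanning condition gives $\beta=\beta'$, and then $c=1$ and $Q=Q'$.

There remains the case in which $n=2$, $\beta\ne0$, and the risks are equal within every pair. Assume here that $Eh(t)<\infty$ for all $t\ge0$ under both priors. The argument begins as in Elbers and Ridder (1982). Each $g$ is monotone, so $G(t)/t\le g(0)+g(1)$ for $0<t\le1$. By dominated convergence,

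$$\Psi_Q(t;r)/t\to rE_Qh(0)\qquad\text{as }t\downarrow0 .$$

If $E_Qh(0)>0$, it follows that $z(\beta-\beta')$ is constant over the design, so $\beta=\beta'$. Since $\beta\ne0$, two different risks occur, and Theorem 4.1 gives $Q=Q'$. If $E_Qh(0)=0$, then $Q_2=0$. In that case Theorem 2.3(a), applied after rescaling the jump sizes, gives (4.2). The following has been proved.

**Theorem 4.2.** *Assume that the differences of the covariate vectors in the design span $\mathbb R^d$, and let $Q,Q'\in\mathcal A$ be nonzero. If $(\beta,Q)$ and $(\beta',Q')$ give the same distribution for every batch in the design, then $(\beta,Q)=(\beta',Q')$ in each of these cases:*

*(i) $n\ge3$;*

*(ii) $n=2$, and $z_1\beta\ne z_2\beta$ for some pair $(z_1,z_2)$ in the design;*

*(iii) $n=2$, $\beta\ne0$, and $Eh(t)<\infty$ for all $t\ge0$ under both priors.*

The conclusion can fail for $n=1$, by (4.1), and for $n=2$ with $\beta=0$, by the Example of Section 2. In both counterexamples $h(t)$ has moments of all orders. Whether the finite mean can be omitted from (iii) is not settled here. All of these results concern equality of distributions, and no rate of estimation is claimed.

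These results also bear on how a prior can be specified. For identical devices, (2.2) equals $E\prod_j[1-F_h(t_j)]$, where $F_h$ is the lifetime distribution with failure rate $h$. The mean and covariance functions of $F_h$ therefore single out a member of $\mathcal A$ in the cases of Theorem 2.3(a). In the cases of Theorem 2.3(b) they do not, and the Example shows that they need not even determine whether the expected failure rate rises or falls. The moments of $F_h$ up to third order always determine the prior within $\mathcal A$.

## References

E.S. Allman, C. Matias and J.A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009) 3099–3132.

L.P. Ammann, Conditional Laplace transforms for Bayesian nonparametric inference in reliability theory, Stochastic Process. Appl. 20 (1985) 197–212.

I. Botosaru, Nonparametric analysis of a duration model with stochastic unobserved heterogeneity, J. Econometrics 217 (2020) 112–139.

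F. Brück, Infinitely divisible priors for multivariate survival functions, arXiv:2502.09162 (2025).

D.R. Cox, Regression models and life-tables (with discussion), JRSS B 34 (1972) 187–220.

R.L. Dykstra and P. Laud, A Bayesian nonparametric approach to reliability, Ann. Statist. 9 (1981) 356–367.

C. Elbers and G. Ridder, True and spurious duration dependence: the identifiability of the proportional hazard model, Rev. Econom. Stud. 49 (1982) 403–409.

K. Evdokimov, Nonparametric identification of a nonlinear panel model with application to duration analysis with multiple spells, Working paper, Princeton University (2011).

H.K. Gjessing, O.O. Aalen and N.L. Hjort, Frailty models based on Lévy processes, Adv. Appl. Probab. 35 (2003) 532–550.

J.E. Griffin and F. Leisen, Compound random measures and their use in Bayesian non-parametrics, JRSS B 79 (2017) 525–545.

J.D. Holt and R.L. Prentice, Survival analyses in twin studies and matched pair experiments, Biometrika 61 (1974) 17–30.

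B.E. Honoré, Identification results for duration models with multiple spells, Rev. Econom. Stud. 60 (1993) 241–246.

K.T. Smith, D.C. Solmon and S.L. Wagner, Practical and mathematical aspects of the problem of reconstructing objects from radiographs, Bull. Amer. Math. Soc. 83 (1977) 1227–1270.

A. Tsiatis, A nonidentifiability aspect of the problem of competing risks, Proc. Nat. Acad. Sci. USA 72 (1975) 20–22.

R.A. Vandermeulen and C.D. Scott, An operator theoretic approach to nonparametric mixture models, Ann. Statist. 47 (2019) 2704–2733.

Y. Wei and X. Nguyen, Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences, Ann. Statist. 50 (2022) 1859–1889.

D.V. Widder, The Laplace Transform (Princeton University Press, Princeton, 1941).
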